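# Chaos Hides the Clock: A Near-Root-T Lower Bound for Learning the Lorenz Equations under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

D-CODE learns an ordinary differential equation (ODE) without estimating an initial condition or predicting over long horizons. This appears to discard information: a small error in the speed of a flow accumulates, which is why a frequency can be estimated at rate $T^{-3/2}$. We prove that this gain disappears for the classical Lorenz system. One trajectory is observed for time $T$, with a fixed step and Gaussian noise of any fixed positive level. Its unknown initial state is drawn from the physical measure or from a density on its basin. Then no test detects a speed change of size $T^{-1/2}(\log T)^{-60}$. Under the physical measure the exponent $1/2$ is attained using only consecutive pairs of observations. The lower bound holds for all analytic flows with a nonintegrable Markov model. For worst-case initial states in a horseshoe satisfying a delay condition, it holds for every perturbation of the vector field of that $C^1$ size.

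## 1 Introduction

Qian, Kacprzyk and van der Schaar (2022) proposed D-CODE, which scores a candidate ODE by its weak-form residual along a smoothed trajectory. They show that the score converges to a squared distance from the true equation as the smoother converges and the number of testing functions grows. They also argue, using the Lorenz system, that fitting long trajectories from an estimated initial state is unsuitable for chaotic dynamics.

Their argument concerns particular algorithms. It leaves open whether an ideal long-horizon method could achieve a much faster rate than a local one.

A natural test case is the family $\dot x=\theta f(x)$, with $f$ known. We call $\theta$ the *clock rate*. Changing it by $\varepsilon$ shifts the final phase by $\varepsilon T$. The Fisher information along a fixed orbit therefore has order $T^3$, which suggests an error of order $T^{-3/2}$. For the Lorenz system, changes just above that size are indeed detectable when the initial state is known.

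We show that with an unknown initial state and Gaussian noise, the optimal exponent is $1/2$. An accumulated phase error of nearly $\sqrt T$ goes unnoticed.

The reason is that a chaotic orbit can traverse two loops in either order. Gaussian noise leaves the order uncertain, and the two orders take slightly different times. Differences of size $\delta$ occur at a rate proportional to $\delta$, whereas detecting one takes about $\delta^{-2}$ observations. They accumulate faster than they can be resolved, so to the observer the phase of the deterministic system diffuses. We turn this explanation into a total variation bound.

## 2 Background and problem setting

Let $f$ be a real-analytic vector field on an open subset of $\mathbb R^J$, with flow $\varphi_t$. For a solution of $\dot x=g(x)$ with $x(0)\sim\nu$, we observe

$$y_k=x(k\Delta)+\sigma\xi_k,\qquad k=1,\dots,n,$$

where the $\xi_k$ are independent standard Gaussian vectors, independent of $x(0)$. Write $P^n_{g,\nu}$ for the law of the data. Both $\Delta>0$ and $\sigma>0$ are fixed, and $T=n\Delta$. In proofs we rescale time so that $\Delta=1$. Constants $c,C>0$ may change between occurrences and never depend on $n$.

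**Words.** Let $I=[0,1]$. Take countably many $C^1$ embeddings $h:I\to I$, called *letters*, whose ranges have disjoint interiors and cover almost all of $I$. Each has a $C^1$ duration $R_h:I\to[c,\infty)$. A word $w=h_1\cdots h_k$ acts by composition, and durations extend by $R_{vw}=R_v\circ w+R_w$. Almost every $u\in I$ has a unique itinerary $h_1h_2\cdots$, with $u\in h_1\cdots h_k(I)$ for all $k$.

**Definition 1.** The field $f$ has a *nonintegrable Markov model* if there are such letters and a Lipschitz curve $\iota:I\to\mathbb R^J$, whose forward orbits stay in a compact subset of the domain, satisfying the following.

- **(M1)** $|w'|\le C\rho^{|w|}$ for some $\rho<1$, and the functions $\log|h'|$ have uniformly bounded Hölder seminorms.
- **(M2)** $|R_h'|\le C$ and $\sum_h e^{c\max R_h}\max|h'|<\infty$.
- **(M3)** $|\varphi_{t+R_h(u)}(\iota(hu))-\varphi_t(\iota u)|\le Ce^{-ct}$ for $t\ge0$.
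- **(M4)** For some $c_0>0$ there are arbitrarily long words $w_1,w_2$ of equal length with $\inf|R_{w_1}'-R_{w_2}'|\ge c_0$.

A law $\nu$ is *typical* if $x_0\sim\nu$ can be coupled with a pair $(u,\tau)\in I\times\mathbb R$ having a Lebesgue density, so that almost surely $|\varphi_t(x_0)-\varphi_{t-\tau}(\iota u)|\to0$ exponentially fast.

Condition (M4) is the uniform nonintegrability condition from the theory of mixing flows.

**Definition 2.** A *horseshoe* is a compact hyperbolic set $\Omega$ without equilibria, together with Hölder maps $\pi:\{0,1\}^{\mathbb Z}\to\Omega$ and $r:\{0,1\}^{\mathbb Z}\to(0,\infty)$ such that $\varphi_{r(\omega)}\pi(\omega)=\pi(\mathsf S\omega)$. Here $\mathsf S$ is the shift. Let $\omega^N$ have ones exactly at positions $0$ and $N$, and put

$$D_N=\sum_{k\in\mathbb Z}\big(r(\mathsf S^k\omega^N)-r(0^{\mathbb Z})\big).$$

The horseshoe has *geometric delays* if $|D_{N+1}-D_N|\asymp\gamma^N$ as $N\to\infty$, for some $\gamma\in(0,1)$.

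**Structural stability.** We use the following standard form of Lipschitz shadowing and Hölder structural stability (Katok & Hasselblatt, 1995, §§18.2, 19.1; Pilyugin, 1999). If $g$ is $C^1$-close to $f$ on a fixed neighbourhood of $\Omega$, the horseshoe has a continuation $(\Omega_g,\pi_g,r_g)$ for $g$. The maps $\pi_g,r_g$ are Hölder uniformly in $g$, and

$$\|\pi_g-\pi\|_\infty+\|r_g-r\|_\infty\le C\|g-f\|_{C^1}.\tag{1}$$

## 3 Related work

### 3.1 Inference from noisy deterministic orbits

The closest work is that of Lalley (1999) and Lalley & Nobel (2006). They use homoclinic pairs, which are orbits that agree asymptotically in both time directions, to show that Gaussian noise cannot be removed consistently. We take this source of ambiguity from them. Their theorems concern states. To bound parameter estimation, we must show that many such ambiguities together make the phase distribution smooth.

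Table 1 lists other relevant results. We know of no earlier lower bound with exponent $1/2$ for the clock rate of a deterministic flow.

*Table 1: Comparison with earlier work.*

| Work | Setting | Conclusion |
|---|---|---|
| Hannan (1973) | Sinusoid in noise | Frequency rate $n^{-3/2}$ |
| Lalley (1999); Lalley & Nobel (2006) | Hyperbolic maps | No consistent Gaussian denoising |
| McGoff et al. (2015) | Includes Axiom A attractors | Consistent maximum likelihood |
| Marò & Bonanno (2020) | Hyperbolic maps | Asymptotics of least-squares confidence regions |
| Schötz & Siebel (2024) | Nonparametric ODE classes | Minimax lower bounds |
| This work | Lorenz clock rate, physical measure | Optimal rate $n^{-1/2}$ up to logarithms |

### 3.2 Nonintegrability and smoothing

Obtaining cancellation from varying return times goes back to work on mixing, notably Dolgopyat (1998). Geometric delays are modelled on the "good asymptotics" of Field, Melbourne & Török (2007). Extracting independent bits to prove smoothness is familiar from local limit theory (McDonald, 1979). Our additional task is to keep the cancellation after conditioning on observations that themselves reveal the phase.

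## 4 Method

### 4.1 Switchboards

Set

$$L=\lceil\log n\rceil,\quad m=L^4,\quad \delta=L^{-20},\quad s=n^{-1/2}L^{-21},\quad \eta=sL^{-6}.$$

Throughout, $n$ is large. A set of times is *separated* if its points are at least $1$ apart.

**Definition 3.** A *switchboard* has $nm$ switches, divided into $n$ consecutive groups of $m$. Switch $i$ consists of numbers $a_i\in[3,L^{26}]$ and $\delta_i\in[-\delta,\delta]$, two solutions $z_i^0,z_i^1$ of $\dot x=f(x)$ on $[0,a_i+1]$, and a bit $b_i$. The solutions lie in a fixed compact set. The bits are independent, with $c\le P(b_i=1)\le1-c$. We require:

- **(S1)** $|z_i^\beta(a_i+\beta\delta_i)-z_{i+1}^{\beta'}(0)|\le\eta$ for all $\beta,\beta'\in\{0,1\}$.
- **(S2)** $\sum_{t\in E}|z_i^1(t)-z_i^0(t)|^2\le C$ for every separated $E\subset[0,a_i]$.
- **(S3)** In each group, $\sum_i(1-\cos\lambda\delta_i)\ge cL^2$ whenever $1/\delta\le|\lambda|\le n$.

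A random curve $X$ *realizes* the switchboard if there are deterministic $a_i',\delta_i'$, within $\eta$ of $a_i,\delta_i$, such that with $T_i=\sum_{l\le i}(a_l'+b_l\delta_l')$,

$$|X(T_{i-1}+t)-z_i^{b_i}(t)|\le\eta\qquad(0\le t\le T_i-T_{i-1}).$$

The timing differences between two realizations may all have the same sign. They nevertheless cannot be detected.

**Proposition 1.** *Observe two realizations of one switchboard at a separated set of times in $[0,2n]$, with independent $N(0,\sigma^2I_J)$ noise. The two laws of the observations have total variation distance at most $C/L$.*

### 4.2 Theoretical results

Put $\varepsilon_n=n^{-1/2}(\log n)^{-60}$.

**Theorem 1 (typical initial states).** *Let $f$ be analytic with a nonintegrable Markov model, and let $\nu$ be typical. For every $\Delta,\sigma>0$,*

$$\sup_{|\theta-1|\le\varepsilon_n}\mathrm{TV}\big(P^n_{f,\nu},P^n_{\theta f,\nu}\big)\longrightarrow0.$$

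**Theorem 2 (all perturbations).** *Let $f$ be analytic with a horseshoe having geometric delays, and fix $\Delta,\sigma>0$. For large $n$, each $g$ with $\|g-f\|_{C^1}\le\varepsilon_n$ has an initial law $\nu_{g,n}$ on $\Omega_g$ such that*

$$\mathrm{TV}\big(P^n_{f,\nu_{f,n}},P^n_{g,\nu_{g,n}}\big)\le C/\log n.$$

A root-$n$ lower bound is elementary for a perturbation induced by a change of spatial coordinates, because corresponding orbits stay close for all time. The theorems cover perturbations that change every period in the same direction, so that the phase error keeps growing.

All proofs are in Appendix A.

## 5 The bounds in action

Consider the system used in the D-CODE experiments:

$$f(x)=\big(10(x_2-x_1),\ x_1(28-x_3)-x_2,\ x_1x_2-\tfrac83x_3\big).$$

Let $\mu$ be the physical (SRB) measure of its attractor. Its basin is the set of points whose time averages converge to $\mu$.

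**Corollary 1.** *Fix any $\Delta,\sigma>0$.*

*(a) Let $\nu$ be $\mu$, or an absolutely continuous law on its basin. Every estimator sequence satisfies*

$$\liminf_n\ \max_{\theta\in\{1,1+\varepsilon_n\}}P^n_{\theta f,\nu}\big(|\hat\theta-\theta|\ge\varepsilon_n/2\big)\ge\tfrac12.$$

*(b) For $\nu=\mu$, an estimator based on one average over consecutive pairs has $E(\hat\theta-\theta)^2\le C/n$, uniformly for $\theta$ in a fixed neighbourhood of $1$.*

*(c) If $x(0)$ is known, then for $\mu$-almost every $x(0)$ one can test $\theta=1$ against $\theta=\theta_n$ with vanishing errors whenever $\theta_n\to1$ and $n^{3/2}|\theta_n-1|\to\infty$.*

*(d) The attractor contains a horseshoe with geometric delays, so Theorem 2 applies.*

By (a) and (b), long-horizon fitting improves on a local estimator of the clock rate by at most a power of $\log T$. Part (c) shows that the unknown initial state is responsible. Part (d) bears on the discovery of functional forms: a fixed smooth extra term with coefficient $o(\varepsilon_n)$ cannot be detected uniformly over initial states in the horseshoe.

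## 6 Discussion on limitations and open challenges

**Logarithms.** We have not optimized the exponent $60$. Whether the logarithm can be removed is open.

**Noise.** The proof needs the observation laws of the two loop orders to overlap. For small $\sigma$ the overlap can be exponentially small in $\sigma^{-2}$, so the theorems give no useful estimate at moderate horizons. They do not cover bounded noise.

**Other parameters.** For typical Lorenz trajectories we treat only the clock rate. For other perturbations, Theorem 2 uses specially chosen initial laws. We also make no claim that D-CODE itself attains the rate in (b).

## A Theoretical results: proofs

Write $H(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance. We repeatedly use the following fact: changing the possibly random vector of Gaussian means by at most $d$ in Euclidean norm changes the law by at most $d/\sigma$ in total variation.

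### A.1 One group of switches

The first lemma is an integrated form of Glaeser's classical inequality.

**Lemma 1.** *If $q\ge0$ is $C^3$ with compact support in $\mathbb R$, then $\sqrt q$ is Lipschitz, and for every $\delta>0$,*

$$\int\big((\sqrt q)'\big)^2\le C\Big(\delta^{-2}\int q+\delta\int|q'''|\Big).$$

*Proof.* By scaling, take $\delta=1$. Let $M$ be the maximum of $q+|q''|$ on $[w-1,w+1]$. For $|t|\le1$,

$$0\le q(w+t)\le q(w)+tq'(w)+Mt^2/2.$$

If $q(w)>0$, take $t=\pm\sqrt{q(w)/M}$ to get $q'(w)^2\le\frac94Mq(w)$. At zeros of $q$ this is automatic. Sobolev's inequality gives $M\le C\int_{w-1}^{w+1}(q+|q'''|)$. Now integrate over $w$. ∎

Consider one group, relabelled $1,\dots,m$, and put $S_i=\sum_{l\le i}\delta_lb_l$. Choose a separated subset of each $[0,a_i)$. List the chosen times as pairs $(i(k),t_k)$; there are at most $\ell=L^{30}$ of them. Let

$$Y_k=\varphi_{-S_{i(k)-1}}\big(z_{i(k)}^{b_{i(k)}}(t_k)\big)+\sigma\xi_k.\tag{2}$$

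Let $\zeta$ be an independent sum of $20L$ independent uniform variables on $[-s/(20L),s/(20L)]$. In particular, $|\zeta|\le s$.

**Lemma 2.** *If $|\delta_i'-\delta_i|\le\eta$ for all $i$ and $|v|\le2s$, the laws of $(Y,\sum\delta_i'b_i+\zeta+v)$ and $(Y,\sum\delta_ib_i+\zeta)$ are within Hellinger distance $Cs/\delta$.*

*Proof.* Fix any $\tilde\delta_i$ with $|\tilde\delta_i-\delta_i|\le\eta$. In Steps 1 and 2, condition on the value of any one bit. Put $\lambda_*=60L/s\le n$. Since $m\lambda_*\eta=60/L$, (S3) gives

$$\sum_i(1-\cos\lambda\tilde\delta_i)\ge cL^2\qquad(1/\delta\le|\lambda|\le\lambda_*).\tag{3}$$

**Step 1: cancellation survives conditioning on $Y$.** Let $\phi$ be the $N(0,\sigma^2I_J)$ density, extended holomorphically. For complex $a$,

$$\int|\phi(y-a)|\,dy=\exp\big(|\operatorname{Im}a|^2/2\sigma^2\big).$$

By analyticity, $t\mapsto\varphi_t(z)$ is holomorphic on a fixed complex disc about $0$, with $|\varphi_t(z)-z|\le C|t|$, uniformly over the compact set. Define

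$$G_\lambda(y;\varsigma)=E\Big[e^{\mathrm i\lambda\sum\tilde\delta_ib_i}\prod_k\phi\Big(y_k-\varphi_{-\varsigma S_{i(k)-1}}\big(z_{i(k)}^{b_{i(k)}}(t_k)\big)\Big)\Big].$$

For complex $|\varsigma|\le e$, its $L^1(dy)$ norm is at most $\exp(C\ell m^2\delta^2)\le C$. By Cauchy's formula, its Taylor coefficients $G_{\lambda,d}$ in $\varsigma$ satisfy

$$\|G_{\lambda,d}\|_1\le Ce^{-d}.\tag{4}$$

For small $d$ we need a second bound. Expand $\phi(y-\varphi_{-t}z)=\sum_{a\ge0}t^a\phi_{a,z}(y)$. Then $\phi_{0,z}=\phi(\cdot-z)$, and Cauchy's formula gives $\|\phi_{a,z}\|_1\le C^a$. Thus $G_{\lambda,d}$ is a sum over at most $\ell^d$ multi-indices $\alpha$ with $|\alpha|=d$. In each summand, expand $\prod_kS_{i(k)-1}^{\alpha_k}$ into monomials in the bits. The absolute coefficients sum to at most $(m\delta)^d\le1$.

By independence, each resulting term is a product over switches, and different factors involve disjoint coordinates of $y$. Call switch $i$ *untouched* if it is not the conditioned switch, $b_i$ is absent from the monomial, and $\alpha_k=0$ whenever $i(k)=i$. At most $2d+1$ switches are touched. The product of the norms of their factors is at most $C^d$.

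An untouched factor equals

$$(1-p_i)\mathcal N_i^0+p_ie^{\mathrm i\lambda\tilde\delta_i}\mathcal N_i^1,\qquad p_i=P(b_i=1).$$

By (S2), the Gaussian densities $\mathcal N_i^0,\mathcal N_i^1$ have means a bounded distance apart. Hence $\min\{(1-p_i)\mathcal N_i^0,p_i\mathcal N_i^1\}$ has mass $c_i\ge c$. The factor therefore has norm at most

$$1-2c_i+c_i|1+e^{\mathrm i\lambda\tilde\delta_i}|\le\exp\big(-c(1-\cos\lambda\tilde\delta_i)\big).$$

With (3), this gives $\|G_{\lambda,d}\|_1\le C(C\ell)^de^{-cL^2}$. Use this bound for $d\le20L$, where $(C\ell)^d\le e^{CL\log L}$, and use (4) for larger $d$. We obtain

$$\|G_\lambda(\cdot\,;1)\|_1\le Cn^{-20}\qquad(1/\delta\le|\lambda|\le\lambda_*).\tag{5}$$

**Step 2: the duration has a smooth density.** Let $p(y,w)$ be the density of $(Y,\sum\tilde\delta_ib_i+\zeta)$. It is $C^3$ in $w$ and vanishes for $|w|\ge1$. Its Fourier transform in $w$ is $G_\lambda(y;1)Ee^{\mathrm i\lambda\zeta}$. For all $\lambda$ we have $\|G_\lambda(\cdot\,;1)\|_1\le1$ and

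$$|Ee^{\mathrm i\lambda\zeta}|\le\big(\lambda_*/(3|\lambda|)\big)^{20L}.$$

Take a Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$, and put $\chi_\delta=\delta^{-1}\chi(\cdot/\delta)$. Convolution in $w$ gives $\|\partial_w^3(p*\chi_\delta)\|_1\le C\delta^{-3}$. By Fourier inversion and (5), the $L^1$ norm of $\partial_w^3(p-p*\chi_\delta)$ over $|w|\le1$ is at most

$$C\lambda_*^4(n^{-20}+3^{-20L})\le1.$$

Thus $\|\partial_w^3p\|_1\le C\delta^{-3}$. Applying Lemma 1 for each $y$ gives $\|\partial_w\sqrt p\|_2\le C/\delta$. Translating the last coordinate by $t$ therefore costs at most $C|t|/\delta$ in Hellinger distance.

**Step 3: changing the durations.** Replace $\delta_i$ by $\delta_i'$ in the last coordinate, one index at a time. Given $b_i$, the $i$-th replacement is a translation by at most $\eta$. Finally translate by $v$. Step 2, convexity of $H^2$ and the triangle inequality bound the total by $C(m\eta+2s)/\delta\le Cs/\delta$. ∎

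### A.2 Proof of Proposition 1

We compare every realization $X$ with one reference experiment that depends only on the switchboard and the sampling times.

**Additional observations.** Put $V_0=\zeta_0=0$. Reveal also $V_j=T_{jm}+\zeta_j$ for $1\le j\le n$, where the $\zeta_j$ are independent copies of $\zeta$. This can only increase total variation. Let $A_j$ be the sum of the $a_i$ in group $j$. Then $V_j-V_{j-1}=A_j+o(1)$ uniformly, and $V_{n-1}>2n$.

**Common means.** Relabel group $j$ as $1,\dots,m$. Call a sampling time $t$ *inner* if $V_{j-1}\le t<V_{j-1}+A_j-1$. For such $t$, write

$$t-V_{j-1}=a_1+\dots+a_{i-1}+t',\qquad0\le t'<a_i,$$

and set $M_t=\varphi_{-S_{i-1}}(z_i^{b_i}(t'))$. For the remaining, *outer*, times in $[V_{j-1},V_j)$, set $M_t=z_m^0(a_m+t-V_j)$.

We claim that $|X(t)-M_t|\le Cs$. An inner time occurs $t'-S_{i-1}+O(s)$ after the start of segment $i$ of $X$. If it belongs to that segment, the claim follows from the definition of a realization. Otherwise it lies within $o(1)$ of that segment, in an adjacent one. There, (S1) and Gronwall's inequality show that $X$ is within $C\eta$ of the continuation of $z_i^{b_i}$.

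At an outer time, the same argument gives $X(t)=z_m^{b_m}(a_m+b_m\delta_m+t-V_j)+O(s)$, with $-2\le t-V_j\le0$. By (S1), the two alternatives for segment $m$ end within $2\eta$ of each other. Gronwall's inequality backwards in time completes the claim.

Replacing all means $X(t)$ by $M_t$ therefore costs at most $Cs\sqrt n\le C/L$.

**Sequential comparison.** For each $j$, reveal the inner observations, then $V_j$, then the outer observations. Given all earlier groups, the bits of group $j$ still have their original law. The inner times are determined by $V_{j-1}$, and the inner observations have the form (2). Moreover,

$$V_j-V_{j-1}-A_j=\sum_i\delta_i'b_i+\zeta_j+v,\qquad v=\sum_i(a_i'-a_i)-\zeta_{j-1}.$$

Here $|v|\le2s$, and $v$ is conditionally independent of the new bits, the new noise and $\zeta_j$. Given $V_j$ and everything revealed before it, the law of the outer observations does not depend on the realization.

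Define the reference experiment by the same recursion with $\delta_i'=\delta_i$ and $v=0$. By Lemma 2 and convexity, the two conditional laws of each group have squared Hellinger distance at most $Cs^2/\delta^2$, almost surely. Integrating successively from the last group, the Hellinger affinity of the full experiments is at least

$$(1-Cs^2/\delta^2)^n\ge1-CL^{-2}.$$

Their total variation distance is thus at most $C/L$. The triangle inequality finishes the proof. ∎

### A.3 Proof of Theorem 1

Summing geometric series in (M1)–(M3) gives three facts, uniformly over words $w$: $|R_w'|\le C$, the Hölder seminorm of $\log|w'|$ is bounded, and

$$|\varphi_{t+R_w(u)}(\iota(wu))-\varphi_t(\iota u)|\le Ce^{-ct}\qquad(t\ge0).\tag{6}$$

In particular, if $u$ is uniform, then given any initial word of its itinerary, the point coded by the remaining letters has density between $c$ and $C$.

**Lemma 3 (exchanging two loops).** *There are distinct words $B^0,B^1$ of equal length such that, for every word $P$, the function $\Psi_P=R_{PB^1}-R_{PB^0}$ satisfies $c\le|\Psi_P'|\le C$ and $\Psi_P(I)\supset[-c,c]$.*

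*Proof.* Take $w_1,w_2$ from (M4). For a word $v$, put $v_i=vw_i$ and $\psi=R_{v_1}-R_{v_2}$. If $w_1,w_2$ are long enough, then $|\psi'|\ge c_0/2$ for every $v$.

Choose a long $v$ whose range contains a point $u_0\in[1/3,2/3]$. Set $B^0=v_1v_2$ and $B^1=v_2v_1$. The maps $v_1,v_2,B^0,B^1$ are all within $C\rho^{|v|}$ of the constant $u_0$ in $C^1$. Expanding the durations gives

$$\Psi_P=\psi-\psi(u_0)+O(\rho^{|v|})\quad\text{in }C^1,$$

uniformly in $P$. Taking $v$ long enough proves the lemma. ∎

**Lemma 4 (dependence on the future).** *There is $\kappa>0$ with the following property for every $K$. Suppose that at time $t$ the orbit of $\iota(wu)$ is traversing the $j$-th letter from the end of $w$. Suppose also that, for each $j'\ge j$, the $j'$-th letter from the end has maximal duration at most $K+\kappa j'$. Then for every $u'\in I$,*

$$|\varphi_t(\iota(wu))-\varphi_t(\iota(wu'))|\le C_Ke^{-cj}.$$

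*Proof.* By boundedness we may assume $j$ is large. Take $\kappa\le\inf_h\min R_h$. Write $w=w_-w_+$, where $w_-$ is the longest prefix completed by time $t-\kappa j$, or is empty if there is none. Then $j\le|w_+|\le2j+1$, and the time elapsed in $w_+$ is at most $K+4\kappa j$.

By (6), deleting $w_-$ changes each of the two points by at most $Ce^{-c\kappa j}$. The new starting points, and the two elapsed times, differ by at most $C\rho^j$. Gronwall's inequality bounds the remaining distance by $C\rho^je^{C(K+4\kappa j)}$. Choose $\kappa$ small. ∎

For Steps 1–4, let $u$ be uniform on $I$ and $X(t)=\varphi_t(\iota u)$. Write $e_n$ for any quantity of size $O(e^{-cL^2})$. This notation absorbs powers of $n$.

**Step 1: finding switches.** Cut the itinerary into slots $PBQ$, with $|P|=|Q|=L^2$ and $|B|=|B^0|$. Call a slot *active* if:

1. for every $j$, the $j$-th letter from the end of $P$ has maximal duration at most $K+\kappa j$;
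2. $B\in\{B^0,B^1\}$;
3. $\Psi_P(Q(0))\in[\delta/2,\delta]$.

By (M2), we can fix $K$ so that condition 1 has probability at least $1/2$, given any earlier slots. The point $u'$ coded by the letters after $B$ satisfies $Q(0)=u'+e_n$. By Lemma 3 and the density bounds, a slot is active with conditional probability between $c\delta$ and $C\delta$. Given also that it is active, $\Psi_P(u')$ has density at least $c/\delta$ on $[0.6\delta,0.9\delta]$.

Write the $i$-th active slot as $P_iB^{b_i}Q_i$, and put $\delta_i=\Psi_{P_i}(Q_i(0))$. Given the itinerary through the preceding active slot,

$$E(1-\cos\lambda\delta_i)\ge c\qquad(1/\delta\le|\lambda|\le n).$$

By Azuma's inequality, the sum over a group is at least $cm/2$ outside an event of probability $e^{-c'm}$. Take a union bound over groups and integer $\lambda$. The sum is $m\delta$-Lipschitz in $\lambda$, so (S3) holds with probability $1-o(1)$.

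Two further union bounds hold with probability $1-o(1)$. Each of the first $nm$ waits for an active slot is at most $L^{22}$ slots. Each of the first $n^2$ letters has maximal duration at most $CL$.

The *skeleton* is the itinerary up to $L^2$ letters beyond the $nm$-th active slot, with the central words of the active slots erased. Activity does not depend on the choice between $B^0$ and $B^1$, so all $2^{nm}$ fillings have the same skeleton. Call it *good* if (S3), the waiting bound and the duration bound for its letters hold. It is good with probability $1-o(1)$. Condition on a good skeleton.

**Step 2: the bits are nearly independent.** Cut the itinerary after each active slot. The pieces are $W_i^{b_i}$, where $W_i^\beta=N_iP_iB^\beta Q_i$ and $N_i$ consists of inactive slots. Let $E_i$ be the next $L^2$ letters, and put $\hat u_i=E_i(0)$. Both are determined by the skeleton. The true tail point after piece $i$ is $\hat u_i+e_n$.

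By the chain rule and the Hölder bound, the conditional probability of $b$ is proportional to

$$(1+e_n)\prod_i|(W_i^{b_i})'(\hat u_i)|.$$

The two values of each factor have ratio between $c$ and $C$, again by the Hölder bound. At total variation cost $e_n$, we may therefore take the bits independent, with probabilities bounded away from $0$ and $1$.

**Step 3: the switchboard.** Put $a_i=R_{W_i^0}(\hat u_i)$, so that $cL^2\le a_i\le CL^{25}$. Since $|P_i|=L^2$, changing $b_i$ changes the duration of $N_i$ by only $e_n$. The true duration of piece $i$ is therefore $a_i+b_i\delta_i+e_n$.

With $Q_0$ empty and $u_i^\beta=W_i^\beta\hat u_i$, define

$$z_i^\beta(t)=\varphi_{t+R_{Q_{i-1}}(u_i^\beta)}\big(\iota(Q_{i-1}u_i^\beta)\big).$$

Use (6) to delete the letters before $Q_{i-1}$. Then apply Lemma 4 to $Q_{i-1}W_i^{b_i}E_i$, at positions $j\ge L^2/2$, where the duration bound $CL$ implies its hypothesis. This gives, for every filling,

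$$X\Big(\sum_{l<i}(a_l+b_l\delta_l)+t\Big)=z_i^{b_i}(t)+e_n\qquad(0\le t\le a_i+1).\tag{7}$$

In particular, (S1) holds.

For (S2), split the segment into three parts.

- During the $j$-th letter before the central word, Lemma 4 gives $|z_i^1-z_i^0|\le Ce^{-cj}+e_n$. Its hypothesis follows from activity for $j'\le L^2$ and from the bound $CL$ for $j'>L^2$. That letter contains at most $K+\kappa j+1$ separated times.
- The central word has bounded duration.
- At time $t$ after the central word, (6) shows that both solutions are within $Ce^{-ct}+C\delta$ of $\varphi_t(\iota(Q_i\hat u_i))$.

The sum in (S2) is thus at most $C+C\delta^2L^{26}\le C$.

**Step 4: changing the clock.** For $|\theta-1|\le\varepsilon_n$, take $a_i'=a_i/\theta$ and $\delta_i'=\delta_i/\theta$. Since $\varepsilon_nL^{26}=o(\eta)$, (7) shows that $t\mapsto X(\theta t)$ realizes the switchboard. By Proposition 1, the noisy samples of $X(t)$ and $X(\theta t)$ have total variation distance $o(1)$. This is uniform in $\theta$ and over separated sampling sets in $[0,2n]$.

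The same holds when $u$ is uniform on a fixed cylinder $w(I)$. Indeed, that event has fixed positive probability and is determined by the skeleton once $L^2\ge|w|$.

**Step 5: typical initial laws.** Fix $\epsilon>0$. Choose $k_0$ such that, outside an event of probability $\epsilon$, we have $|\tau|\le k_0/2$, the point $x_0$ lies in a compact set of initial states with forward-complete orbits, and

$$\sup_{\theta\in[1/2,2]}\sum_{k>k_0}|\varphi_{\theta k}(x_0)-\varphi_{\theta k-\tau}(\iota u)|^2\le\epsilon^2.$$

Partition the compact set into finitely many cells on which $(\varphi_k(x_0))_{k\le k_0}$ varies by at most $\epsilon$. Replace the first $k_0$ means by constants depending only on the cell. Replace the others by $\varphi_{\theta(k-\tau)}(\iota u)$. Since $\varepsilon_n\sqrt n\to0$, this costs $O(\epsilon)+o(1)$ in total variation.

Given the cell, $(u,\tau)$ still has a density. Approximate it within $\epsilon$ in $L^1$ by a finite mixture of uniform laws on products of a cylinder and an interval. Given the cell, the mixture component and $\tau$, Step 4 applies to the times $k-\tau$, $k_0<k\le n$. The limit superior in Theorem 1 is therefore $O(\epsilon)$. Let $\epsilon\to0$. ∎

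### A.4 Proof of Theorem 2

Put $d_N=D_{N+1}-D_N$, and restrict to $N$ large enough that $|d_N|\asymp\gamma^N$. There are $O(L)$ such integers with $n^{-2}\le|d_N|\le\delta$, and all are $O(L)$. Let $N_i$ cycle through them, and put $\delta_i=d_{N_i}$.

For $1/\delta\le|\lambda|\le n$, the first $N$ with $|\lambda d_N|\le1$ also has $|\lambda d_N|\ge c$. It belongs to our list and occurs at least $L^2$ times in each group. This proves (S3).

Let $W_i^\beta$ be the binary word of length $3L^2$ with ones exactly at positions $L^2$ and $L^2+N_i+\beta$. Let $\omega_i^\beta$ be this word, starting at position $0$ and padded with zeros on both sides. Define

$$z_i^\beta(t)=\varphi_t(\pi\omega_i^\beta),\qquad a_i^\beta(g)=\sum_{k=0}^{3L^2-1}r_g(\mathsf S^k\omega_i^\beta),\qquad a_i=a_i^0(f).$$

Hölder continuity gives $a_i^1(f)=a_i+\delta_i+e_n$. All segment endpoints are within $e_n$ of $\pi(0^{\mathbb Z})$, so (S1) holds.

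The sequences $\omega_i^0,\omega_i^1$ differ at two adjacent positions. At $j$ symbols from those positions, the corresponding points differ by at most $Ce^{-cj}$. Their arrival times differ by at most $Ce^{-cj}+2\delta$. Symbol durations are bounded, so (S2) follows.

Take fair independent bits. Let $\nu_{g,n}$ be the law of $\pi_g(\omega)$, where $\omega$ is $W_1^{b_1}\cdots W_{nm}^{b_{nm}}$ padded with zeros. Put $a_i'=a_i^0(g)$ and $\delta_i'=a_i^1(g)-a_i^0(g)$.

By uniform Hölder continuity, piece $i$ of the resulting $g$-orbit lasts $a_i'+b_i\delta_i'+e_n$. It stays within $e_n$ of the $g$-orbit of $\pi_g\omega_i^{b_i}$. By (1), arrival times within a piece differ from those for $f$ by $O(\varepsilon_nL^2)$. Applying Gronwall's inequality over one symbol at a time, the piece stays within $O(\varepsilon_nL^2)=o(\eta)$ of $z_i^{b_i}$.

Thus the orbits for $f$ and $g$ realize the same switchboard. Proposition 1 applies. ∎

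### A.5 Proof of Corollary 1

We use the following published facts, which rest on Tucker (2002).

1. The attractor is singular-hyperbolic. A neighbourhood of it carries an exponentially contracted $C^{1+\alpha}$ strong stable foliation (Araújo et al., 2015, §2; Araújo & Melbourne, 2017).
2. There is a cross-section made of strong stable leaves through a smooth curve $\iota(I)$, with an induced return time constant on leaves. The quotient map has infinitely many full branches and satisfies (M1), (M2) and (M4). The measure $\mu$ is the image of the suspension measure, whose quotient is absolutely continuous (Araújo et al., 2015, §2; Araújo & Melbourne, 2016, §§2–4). Equivalent forms of (M4) are given by Avila et al. (2006, §7).
3. The flow is mixing, and correlations of smooth observables decay superpolynomially, with constants controlled by $C^k$ norms (Araújo et al., 2015, Theorem A).
4. Compact invariant subsets of the attractor without equilibria are hyperbolic (Morales et al., 2004).

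**(a)** The point $\varphi_{R_h(u)}(\iota(hu))$ lies on the local stable leaf of $\iota u$, which gives (M3). Fact 2 also shows that $\mu$ is typical.

Flowing the interior of the cross-section for a short time gives an open set of positive $\mu$-measure. It has $C^1$ coordinates consisting of $u$, the position on the leaf and the flow time. Every point in the basin enters it at a rational time. Select the first such time in a fixed enumeration of the positive rationals. Each time map is a diffeomorphism, so an absolutely continuous initial law gives a density for $(u,\tau)$. Such a law is therefore typical.

Apply Theorem 1 to the test that selects whichever of $1$ and $1+\varepsilon_n$ is closer to $\hat\theta$.

**(b)** Choose a polynomial vector field $q$ uniformly close to $f\circ\varphi_1$ on the attractor, and put

$$F(\theta)=\int q(x)\cdot\varphi_\theta(x)\,d\mu(x).$$

Then $F'(1)$ is close to $\int|f|^2d\mu>0$. Hence $F'\ge c$ on a closed interval $\Theta$ around $1$.

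Gaussian convolution is invertible on polynomials, so there is a polynomial $\tilde q$ with $E\tilde q(x+\sigma\xi)=q(x)$. The statistic

$$\hat F=\frac1{n-1}\sum_{k<n}\tilde q(y_k)\cdot y_{k+1}$$

has mean $F(\theta)$. Given the orbit, its summands are $1$-dependent with bounded variance. Its conditional mean has variance $O(1/n)$ by Fact 3, uniformly on $\Theta$. Projecting $\hat F$ onto $F(\Theta)$ and applying $F^{-1}$ gives the estimator.

**(c)** For $|t|\le c$ and $x$ in the attractor, $|\varphi_tx-x|\ge|t||f(x)|/2$. Put $\varepsilon=|\theta_n-1|$ and $n_*=\min(n,\lfloor c/\varepsilon\rfloor)$. The time-one map is ergodic because the flow is mixing. For almost every $x_0$, Birkhoff's theorem gives, for large $n$,

$$\sum_{k\le n}|\varphi_{\theta_nk}x_0-\varphi_kx_0|^2\ge\frac{\varepsilon^2}4\sum_{k\le n_*}k^2|f(\varphi_kx_0)|^2\ge c\,\varepsilon^2n_*^3\longrightarrow\infty.$$

The Gaussian likelihood ratio test therefore has vanishing errors.

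**(d)** Choose a letter $v_0$ with range inside $(0,1)$, and let $p$ be its fixed point. Define

$$\Gamma(u)=\sum_{k\ge0}\big(R_{v_0}(v_0^ku)-R_{v_0}(p)\big),\qquad \Phi_v=\Gamma\circ v+R_v-\Gamma.$$

The series converges in $C^1$. For the words in (M4),

$$\Phi_{w_1}'-\Phi_{w_2}'=R_{w_1}'-R_{w_2}'+O(\rho^{|w_1|}).$$

So one of two sufficiently long such words, which we call $v_1$, has $\Phi_{v_1}'(p)\ne0$. Also $v_1p\ne p$. Otherwise disjointness of cylinder interiors would make $v_1$ a power of $v_0$, and $\Phi_{v_1}$ would be constant.

For $\omega\in\{0,1\}^{\mathbb Z}$, let $u(\omega)$ have itinerary $v_{\omega_0}v_{\omega_1}\cdots$, and put $w^{(k)}=v_{\omega_{-k}}\cdots v_{\omega_{-1}}$. Set

$$r(\omega)=R_{v_{\omega_0}}(u(\mathsf S\omega)),\qquad \pi(\omega)=\lim_{k\to\infty}\varphi_{R_{w^{(k)}}(u(\omega))}\big(\iota(w^{(k)}u(\omega))\big).$$

The limit converges exponentially by (6). Both maps are Hölder, by (M1) and Lemma 4, and $\varphi_{r(\omega)}\pi(\omega)=\pi(\mathsf S\omega)$. The points $\pi(\omega)$ lie in the attractor and in the cross-section. Their orbits form a compact invariant set without equilibria, which is hyperbolic by Fact 4.

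Finally, put $q_N=v_0^{N-1}v_1p$ and $r_0=R_{v_0}(p)$. Summing durations gives

$$D_N=\Gamma(v_1q_N)+R_{v_1}(q_N)+R_{v_0^{N-1}v_1}(p)-(N+1)r_0.$$

The definition of $\Gamma$ gives

$$R_{v_0^{N-1}v_1}(p)=\Gamma(v_1p)-\Gamma(q_N)+R_{v_1}(p)+(N-1)r_0.$$

Hence $D_N=\Phi_{v_1}(q_N)+\text{const}$. We have $q_N\to p$, and bounded distortion gives $|q_{N+1}-q_N|\asymp|v_0'(p)|^N$. Since $\Phi_{v_1}'(p)\ne0$, the mean value theorem gives $|D_{N+1}-D_N|\asymp|v_0'(p)|^N$. ∎
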